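# A Direct Proof of the Dynamic Regret Guarantee for Quantized Online Gradient Descent in Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantized Online Gradient Descent (qOGD), due to Pinillo Esquivel, Alouf, Carra, and Neglia, is a caching policy that combines constant amortized time per request with a dynamic regret guarantee. The original proof of this guarantee relies on relaxed projections and on an induction over arbitrarily small steps. We give a direct proof with the same hypotheses, comparator class, and constants. It follows one quadratic potential through requests, evictions, and moves of the comparator, and uses no property of projections. The proof also exposes some slack, which allows us to halve the leading quantization term at the price of one boundary term.

*Keywords:* Caching, Dynamic regret, Quantization, Potential function

## 1. Introduction

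A caching policy must decide what to store before it knows what will be requested, and it must decide quickly. Regret analysis evaluates these decisions against a comparator chosen in hindsight. Online Gradient Descent (OGD) [12] has order-optimal static regret for caching [9], but it projects onto the set of feasible cache states after every request. Carra and Neglia [2] reduced the amortized cost of a request to logarithmic in the catalog size.

Pinillo Esquivel et al. [10] reached constant amortized cost with qOGD, which stores objects in chunks of a fixed size. Their main theorem [10, Theorem 4] bounds its regret against every comparator sequence, for heterogeneous object sizes and utility weights. The proof rests on eight lemmas, three auxiliary theorems, and a feasibility proposition. Most of this work goes into showing that the eviction routine behaves like a projection.

In this paper, we show that quantization makes this work unnecessary. A positive counter always holds a whole chunk, so an eviction subtracts the same amount from every counter it touches. Its effect on a quadratic potential can therefore be computed in one line, and the test that triggers the eviction determines the sign.

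We make two contributions:

- **Direct Proof**: We prove [10, Theorem 4] at full strength, starting from the definition of the algorithm and invoking no outside result.
- **Sharper Quantization Term**: Keeping one term that the proof discards gives a variant of the bound whose per-request coefficient is attained.

Section 2 describes the model, the algorithm, and the existing analysis. Section 3 contains the entire proof. Section 4 presents the refinement, Section 5 relates the proof to the other results of [10], and Section 6 concludes.

## 2. Background and Motivation

Vectors are set in bold. Inequalities, minima, and the positive part $(\cdot)^+$ act on each component, and $\|\cdot\|$ is the Euclidean norm. Table 1 translates our notation into that of [10].

*Table 1: Notation.*

| Symbol | Description | In [10] |
|---|---|---|
| $\varepsilon,\ \eta$ | Chunk size; step size | $\varepsilon,\ \eta$ |
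| $r_t,\ w_t$ | Requested object; its weight | $r_t,\ w_{t,r_t}$ |
| $\boldsymbol y_t,\ \boldsymbol z_t$ | Cache state; comparator | $\boldsymbol y_t,\ \boldsymbol z_t$ |
| $\boldsymbol x$ | Counters, in bytes | $\varepsilon\tilde{\boldsymbol f}$ |
| $\hat{\boldsymbol s},\ \hat C$ | Enlarged sizes and capacity | $\varepsilon\tilde{\boldsymbol s},\ \varepsilon\tilde C$ |
| $\mathcal Z$ | Comparator set | $\varepsilon\tilde{\mathcal V}$ |

### 2.1. Problem formulation

There are $N$ objects, with sizes $s_1,\dots,s_N>0$, and a cache of capacity $C>0$. The feasible cache states form the set

$$\mathcal Y=\Big\{\boldsymbol y\in\mathbb R^N \;\Big|\; \boldsymbol 0\le \boldsymbol y\le \boldsymbol s,\ \sum_n y_n\le C\Big\}.$$

In round $t=1,\dots,T$, the policy holds a state $\boldsymbol y_t$, receives a request for object $r_t$ with weight $w_t\ge0$, and earns $w_t\,y_{t,r_t}$.

Fix a chunk size $\varepsilon>0$. For $c\ge 0$, let $\hat c=\varepsilon(\lfloor c/\varepsilon\rfloor+1)$ be the smallest multiple of $\varepsilon$ strictly above $c$. Comparators range over the enlarged set

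$$\mathcal Z=\Big\{\boldsymbol z\in\mathbb R^N \;\Big|\; \boldsymbol 0\le \boldsymbol z\le \hat{\boldsymbol s},\ \sum_n z_n\le \hat C\Big\}\supset\mathcal Y,$$

and they need not be quantized.

**Definition 1 (Regret)** For fixed sequences of requests, weights, and comparators $\boldsymbol z_1,\dots,\boldsymbol z_T$, the regret is

$$R_T=\mathbb E\Big[\sum_{t=1}^T w_t\,(z_{t,r_t}-y_{t,r_t})\Big],$$

where only the policy is random.

### 2.2. qOGD for fractional caching

**Definition 2 (Rounded step)** Given a step size $\eta>0$, write $\eta w_t=\varepsilon(m_t+p_t)$ with $m_t$ an integer and $0\le p_t<1$. The rounded step is $a_t=\varepsilon(m_t+B_t)$, where the $B_t$ are independent Bernoulli variables with means $p_t$.

Thus $a_t$ is a nonnegative multiple of $\varepsilon$, and since $p_t(1-p_t)\le 1/4$,

$$\mathbb E[a_t]=\eta w_t,\qquad \mathbb E[a_t^2]\le \eta^2w_t^2+\varepsilon^2/4. \tag{1}$$

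Algorithm 1 is qOGD as defined in [10, Algorithms 3 and 4], with the counters multiplied by $\varepsilon$. At every moment, including the middle of a round, $\boldsymbol y$ denotes $(\boldsymbol x-\varepsilon\boldsymbol 1)^+$.

**Algorithm 1:** qOGD [10]

$$
\begin{array}{rll}
1&\boldsymbol x\leftarrow\boldsymbol 0\\
2&\textbf{for } t\leftarrow 1 \textbf{ to } T \textbf{ do}\\
3&\quad \text{serve } r_t \text{ from } \boldsymbol y_t:=\boldsymbol y\\
4&\quad x_{r_t}\leftarrow x_{r_t}+a_t&\triangleright\ \text{request}\\
5&\quad \boldsymbol x\leftarrow\min\{\boldsymbol x,\hat{\boldsymbol s}\}&\triangleright\ \text{clipping}\\
6&\quad \textbf{while } \sum_n y_n\ge\hat C \textbf{ do } \boldsymbol x\leftarrow(\boldsymbol x-\varepsilon\boldsymbol 1)^+&\triangleright\ \text{sweep}
\end{array}
$$

The counters are always nonnegative multiples of $\varepsilon$. Each sweep lowers their sum by at least $\varepsilon$, so the loop terminates.

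### 2.3. Motivation

The analysis in [10] is the only proof of the theorem that we know. It treats Lines 5 and 6 as a *relaxed projection*, that is, a map that increases the distance to no comparator. Such maps go back to [7, 5]. Table 2 lists the stages of that analysis and what replaces them here.

*Table 2: Overview of the two proofs.*

| Stage | Proof in [10] | Proof in Section 3 |
|---|---|---|
| Sweeps and clipping | A "closer to" relation, Euclidean projections, induction over small steps, and a limit (Lemmas 3–7, Theorems 2 and 8) | Evaluation of the potential, (6) |
| Requests and comparator moves | A regret theorem for general relaxed projections (Lemmas 1–2, Theorem 1) | Evaluation of the potential, (4) and (7) |
| Return to qOGD | Surrogate utilities, transfer from counters to cache states, and rescaling (Lemma 8, Appendix D) | One expectation, using (1) |

Known tools can shorten the first stage. A sweep is a Euclidean projection onto a suitably scaled simplex [4]. It is also a step across a separating hyperplane, as in the relaxation method [1, 8] and in the infeasible projections of Garber and Kretzu [6, Lemma 2], whose computation is the closest precedent for (6). In addition, [10] mentions a shortened Lean proof of its Theorem 8, which we have not seen. Each of these shortcuts concerns one link of the reduction, whereas we dispense with the reduction.

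Our potential is not new. It equals $\frac12\|\boldsymbol z\|^2-\frac12\|\boldsymbol x-\boldsymbol z\|^2$, the quantity that telescopes in standard analyses of OGD [12, 3] and in [10]. Checking a potential one event at a time is customary in competitive caching, for instance in Young's analysis of Landlord [11]. What we add is the observation that, chunk by chunk, clipping and sweeping are the same operation and satisfy the same inequality (5).

## 3. Our Proof: One Potential, Three Events

We first record, as in [10], that the cache states are feasible.

**Proposition 1 (Feasibility)** At the end of every round, $\boldsymbol y\in\mathcal Y$.

*Proof.* Each $y_n$ is a nonnegative multiple of $\varepsilon$ strictly below $\hat s_n$, hence at most $s_n$. Likewise, $\sum_n y_n$ is a multiple of $\varepsilon$ strictly below $\hat C$, hence at most $C$. □

The movement of the comparator is measured by

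$$L_t=\max_{\boldsymbol v\in\mathcal Y}\big\langle(\boldsymbol z_t-\boldsymbol z_{t+1})^+,\ \boldsymbol v+\varepsilon\boldsymbol 1\big\rangle .$$

**Theorem 1 (Dynamic regret of qOGD [10, Theorem 4]).** *For all $\varepsilon,\eta>0$ and all $\boldsymbol z_1,\dots,\boldsymbol z_T\in\mathcal Z$,*

$$R_T\le\frac{\|\boldsymbol z_T\|^2}{2\eta}+\frac1\eta\sum_{t=1}^{T-1}L_t+\frac\eta2\sum_{t=1}^Tw_t^2+\varepsilon\sum_{t=1}^T\Big(w_t+\frac{\varepsilon}{8\eta}\Big). \tag{2}$$

*Proof.* Let $\boldsymbol z$ be the current comparator, equal to $\boldsymbol z_t$ during round $t$, and set

$$\Psi=\sum_n\Big(z_nx_n-\frac{x_n^2}{2}\Big).$$

Initially $\Psi=0$, and $\Psi\le\|\boldsymbol z\|^2/2$ always holds. Adding $\delta$ to $x_n$ changes $\Psi$ by

$$\delta\,(z_n-x_n-\delta/2). \tag{3}$$

We bound the change $\Delta\Psi$ caused by each event, evaluating $\boldsymbol x$ and $\boldsymbol y$ just before it.

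*Request (Line 4).* By (3) and $\boldsymbol x\le\boldsymbol y+\varepsilon\boldsymbol 1$,

$$\Delta\Psi\ge a_t\,(z_{t,r_t}-y_{t,r_t})-\varepsilon a_t-a_t^2/2. \tag{4}$$

*Eviction (Lines 5 and 6).* Perform the clipping one chunk at a time. Every step of these two lines then subtracts $\varepsilon$ from each counter in a set $A$ of positive counters, and

$$\sum_{n\in A}y_n\ge\sum_{n\in A}z_n. \tag{5}$$

Indeed, in a clipping step $A=\{n\}$ with $x_n\ge\hat s_n+\varepsilon$, so $y_n\ge\hat s_n\ge z_n$. In a sweep, $A$ contains all positive counters, so the left side of (5) is at least $\hat C$ and the right side is at most $\hat C$. Since $x_n=y_n+\varepsilon$ on $A$, (3) and (5) give

$$\Delta\Psi=\varepsilon\sum_{n\in A}\big(y_n-z_n+\varepsilon/2\big)\ge0. \tag{6}$$

*Comparator move (after round $t<T$).* Since $\boldsymbol 0\le\boldsymbol x\le\boldsymbol y+\varepsilon\boldsymbol 1$ and $\boldsymbol y\in\mathcal Y$,

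$$\Delta\Psi=-\langle\boldsymbol z_t-\boldsymbol z_{t+1},\boldsymbol x\rangle\ge-L_t. \tag{7}$$

The changes add up to the final value of $\Psi$, which is at most $\|\boldsymbol z_T\|^2/2$. Hence

$$\sum_{t=1}^Ta_t\,(z_{t,r_t}-y_{t,r_t})\le\frac{\|\boldsymbol z_T\|^2}{2}+\sum_{t=1}^{T-1}L_t+\sum_{t=1}^T\Big(\frac{a_t^2}{2}+\varepsilon a_t\Big). \tag{8}$$

The state $\boldsymbol y_t$ is determined by $a_1,\dots,a_{t-1}$, so it is independent of $a_t$, and the left side has expectation $\eta R_T$. Taking expectations with (1) and dividing by $\eta$ gives (2). □

## 4. A Sharper Quantization Term

This section is not needed for Theorem 1. Inequality (6) discards a gain of $\varepsilon^2/2$ for every chunk removed from a counter. We can instead collect this gain when the chunk is added.

**Theorem 2 (Refined dynamic regret of qOGD).** *Under the hypotheses of Theorem 1,*

$$R_T\le\frac{\|\boldsymbol z_T\|^2+2\varepsilon\|\boldsymbol z_T\|_1}{2\eta}+\frac1\eta\sum_{t=1}^{T-1}L_t+\frac12\sum_{t=1}^T\Big(\eta w_t^2+\varepsilon w_t+\frac{\operatorname{Var}[a_t]}{\eta}\Big). \tag{9}$$

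*Proof.* Repeat the proof with $\Psi'=\Psi+\frac\varepsilon2\sum_nx_n$, which also starts at zero. In (4), the term $-\varepsilon a_t$ becomes $-\varepsilon a_t/2$. In (6), the change becomes $\varepsilon\sum_{n\in A}(y_n-z_n)$, which is still nonnegative by (5). Inequality (7) is unchanged.

It remains to bound $\Psi'$ from above. Either $x_n=y_n=0$ or $x_n=y_n+\varepsilon$, so $x_n(x_n-\varepsilon)\ge y_n^2$. Therefore

$$\Psi'=\sum_n\Big(z_nx_n-\frac{x_n(x_n-\varepsilon)}2\Big)\le\sum_n\Big(z_n(y_n+\varepsilon)-\frac{y_n^2}2\Big)\le\frac{\|\boldsymbol z\|^2}2+\varepsilon\|\boldsymbol z\|_1 .$$

Sum the changes, take expectations using $\mathbb E[a_t^2]=\eta^2w_t^2+\operatorname{Var}[a_t]$, and divide by $\eta$. □

**Remark 1** Take unit sizes, unit weights, and a fixed comparator in $\mathcal Y$. With $\eta=\varepsilon=\sqrt{C/(2T)}$, the variance vanishes and (9) gives $R_T\le\sqrt{2CT}+C$. The optimized bound for $\eta=\varepsilon$ in [10, Remark 1] is $\sqrt{3CT}$, which is larger when $T\ge10C$.

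For unit weights, a fixed comparator, and an integer ratio $\eta/\varepsilon$, the bound (9) grows by $(\eta+\varepsilon)/2$ per request. This rate is optimal over the comparator set $\mathcal Z$.

**Proposition 2 (Tightness)** Let $\eta=k\varepsilon$ for an integer $k\ge1$. There is an instance with unit weights and a fixed comparator in $\mathcal Z$ such that $R_T\ge(\eta+\varepsilon)T/2$ whenever $k$ divides $T$.

*Proof.* By scaling, assume $\varepsilon=1$, so that $a_t=k$. Take $N=k$, $s_n=2k$, and $C=k^2-\frac12$. Then $\hat C=k^2$ and $\boldsymbol z=k\boldsymbol 1\in\mathcal Z$. Request the objects $1,\dots,k$ cyclically. The first cycle causes no eviction, incurs regret $k$ per request, and ends with $\boldsymbol x=k\boldsymbol 1$.

In each later cycle, just before object $j$ is requested, we have $x_n=2k-j+1$ for $n<j$ and $x_n=k-j+1$ for $n\ge j$. This follows by induction: the request causes no clipping and raises $\sum_ny_n$ from $k^2-k$ to $k^2$, and one sweep brings it back while leaving all counters positive. The cycle ends with $\boldsymbol x=k\boldsymbol 1$ again.

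Request $j$ therefore finds $y_j=k-j$ and incurs regret $j$. The average over the cycle is $(k+1)/2$. □

## 5. Discussion and Future Work

### 5.1. The other guarantees of qOGD

The static and $S$-switch bounds [10, Corollaries 1 and 2] are substitutions into (2). The integral version uses only (2) and the unbiasedness of Poisson rounding. None of these regret bounds therefore needs relaxed projections.

The switching-cost and running-time bounds [10, Theorems 3 and 6] already have short proofs, which charge each removed chunk to an earlier insertion. They do not depend on the regret analysis.

### 5.2. Recovering the projection property

Because $\Psi=\frac12\|\boldsymbol z\|^2-\frac12\|\boldsymbol x-\boldsymbol z\|^2$, inequality (6) shows that Lines 5 and 6 never move the counters away from a point of $\mathcal Z$. This is [10, Theorem 2] on the quantized inputs for which that routine is specified.

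The version for real vectors [10, Theorem 8] is not needed above, but the usual optimality check for simplex projection proves it. Let $\rho\ge0$, $\boldsymbol x'=(\boldsymbol x-\rho\boldsymbol 1)^+$, and $\boldsymbol z\ge\boldsymbol 0$ with $\sum_nz_n\le\sum_nx'_n$. Then

$$(x_n-x'_n)(x'_n-z_n)\ge\rho\,(x'_n-z_n).$$

This is an equality if $x_n\ge\rho$, and it reads $x_nz_n\le\rho z_n$ otherwise. Summing gives $\langle\boldsymbol x-\boldsymbol x',\boldsymbol x'-\boldsymbol z\rangle\ge0$, and hence $\|\boldsymbol x'-\boldsymbol z\|\le\|\boldsymbol x-\boldsymbol z\|$.

### 5.3. Other eviction rules

The proof of Theorem 1 uses the eviction rule only through (5) and Proposition 1. Any rule that removes one chunk from each of a set of positive counters, and satisfies these two conditions, obeys (2). Whether this freedom can improve hit ratios on real traces is a question for future work.

## 6. Conclusion

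The dynamic regret bound of qOGD follows from evaluating one potential on three kinds of events. Requests produce the step-size and quantization terms, comparator moves produce the path-length term, and evictions cost nothing. The quantization that makes the algorithm fast thus also makes its analysis elementary.
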